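# A Sharp Convergence Threshold and Error Lower Bounds for Unstable Time Schemes in Parabolic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Liu and Xiao showed that the leapfrog formula, which is unstable for time marching, yields an unconditionally convergent scheme for distributed optimal control of the heat equation. We determine how far this phenomenon extends. We consider the tracking problem on the unit cube with zero initial state and source, a control region $\omega$, finite differences in space, and any consistent linear multistep formula in time, stable or not. If $\omega$ is the whole cube, every formula converges. If $\omega$ omits an open set and each of its components contains a coordinate slab, every implicit formula still converges unconditionally, whereas an explicit formula converges for all targets if and only if $\tau=o(h)$. For implicit formulas with $h^2=o(\tau)$, no slab is needed. When the uncontrolled set is an interior ball or coordinate box, we identify the limit beyond the threshold as the solution of a control problem with an explicit dead time. In one dimension we prove lower error bounds for generic targets. In particular, with an uncontrolled interior interval and $\tau=h$, the third-order Adams–Moulton formula converges, but at most logarithmically.

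*Keywords:* Parabolic optimal control, Leapfrog scheme, Linear multistep method, CFL condition, Lower bound

## 1. Introduction

For initial-value problems, a consistent scheme converges only if it is stable [2]. In optimal control all time levels are computed together, and the cost keeps the discrete state bounded. It is therefore not clear what stability is needed for.

We study this question for a model problem. Let $\Omega=(0,1)^d$ and $Q=\Omega\times(0,T)$. Let $\omega\subset\Omega$ be a nonempty open set whose boundary has measure zero, and let $\chi$ be its indicator function. Given $g\in L^2(Q)$ and $\gamma>0$, we minimize

$$J(y,u)=\tfrac12\|y-g\|_{L^2(Q)}^2+\tfrac\gamma2\|u\|_{L^2(Q)}^2 \tag{1.1}$$

over $u\in L^2(\omega\times(0,T))$, extended by zero, subject to

$$\partial_ty-\Delta y=f+u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega,\qquad y(0)=y_0. \tag{1.2}$$

The optimal control is $u=-\chi p/\gamma$, where $p=0$ on $\partial\Omega$ and

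$$\partial_ty-\Delta y+\chi p/\gamma=f,\quad y(0)=y_0,\qquad \partial_tp+\Delta p+y=g,\quad p(T)=0. \tag{1.3}$$

Error analyses for such problems normally start from a stable integrator. This is so for ordinary differential equations [3], for Galerkin, Crank–Nicolson and BDF2 schemes [4, 5, 6], and for stabilized explicit methods [7].

Li, Liu and Xiao [1] instead used the leapfrog formula, closing each equation of (1.3) by an Euler step at its final time. This closure had been studied for initial-value problems by Axelsson and Verwer [8]. For $\omega=\Omega$ and smooth solutions, an unconditional $O(\tau^2+h^2)$ estimate in a discrete $L^2(L^\infty)$ norm is proved in [1]. The absence of the usual instability is attributed there to the simultaneous solution of all time levels.

In this paper we find the limits of that principle.

1. For $\omega=\Omega$, the Euler steps can be moved to the starting times, where they give the classical unstable leapfrog method. Unconditional second-order accuracy in $L^2(Q)$ survives for smooth solutions. Alternatively, one can keep the closure of [1] and take any $\omega$ (Theorem 2.1). The next results show that the two changes cannot be combined.
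2. Let $f=0$ and $y_0=0$ from here on in this list. Suppose that $\omega$ omits an open set and that each component of $\omega$ contains a coordinate slab. Then a consistent multistep formula converges for all $g$ if and only if it is implicit or $\tau/h\to0$. Implicit formulas converge for every $\omega$ when $h^2/\tau\to0$ (Theorem 3.1).
3. If $\Omega\setminus\omega$ is a closed ball of radius $R$ and $\tau/h\to\nu$, the classical leapfrog solutions converge to the minimizer of $J$ under the extra constraint that $y=0$ in the ball for $t<\nu R$. Theorem 4.1 gives the corresponding limit for every formula.
4. In one dimension, with an uncontrolled interior interval, $h^2\ll\tau\lesssim h$ and generic $g$, instability forces an error of at least $c\tau^{3/8}$, $c\min(\tau/h,1/|\log\tau|)^{3/4}$ or $c(\tau/h)^{3/4}$, according to its type (Theorem 4.2).

In the setting of item 2, the domain-of-dependence condition of Courant, Friedrichs and Lewy [9] is thus sufficient as well as necessary. Neither $\tau=O(h^2)$ nor zero-stability is required. To our knowledge, this characterization, the dead-time limit and the lower bounds are new.

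Several earlier ideas are related or used here. Dahlquist [10] observed that unstable schemes can converge for analytic data; our targets are arbitrary in $L^2(Q)$. Lions [11] showed that an ill-posed state equation can have a well-posed control problem. Our proofs use Mosco convergence [12], flat parametrizations of the heat equation and its semi-discretization [13, 14], and the dyadic strategy of Lebeau and Robbiano [15], whose discrete form is developed in [16]. Blaschke products are a familiar tool for performance limitations in feedback control [17].

Section 2 compares the two leapfrog closures. Section 3 establishes the threshold, Section 4 contains the lower bounds and examples, and Section 5 concludes.

## 2. Two leapfrog schemes and their error estimates

Let $h=1/M$, $\tau=T/N$ and $t_n=n\tau$. Limits are taken along any sequence of meshes with $h,\tau\to0$, and $c,C$ denote positive constants independent of the mesh.

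Grid functions vanish at boundary nodes and are identified with step functions on the cells $x+[-h/2,h/2)^d$. A sequence $(V^n)_{n=0}^N$ is identified with the function on $Q$ equal to $V^n$ for $|t-t_n|<\tau/2$. We write $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ for the inner products of $L^2(\Omega)$ and $L^2(Q)$, and $\|\cdot\|$ for either norm.

Let $A=-\Delta_h$, where $\Delta_h$ is the $(2d+1)$-point Laplacian. Its eigenvectors are $e_j=\prod_i\sin(\pi j_ix_i)$ with $1\le j_i<M$. The eigenvalues satisfy $4|j|^2\le\lambda_{j,h}\le\pi^2|j|^2$, and $\lambda_{j,h}\to\pi^2|j|^2$ for fixed $j$.

Define $\partial_\tau V^n=(V^{n+1}-V^{n-1})/(2\tau)$ for $0<n<N$, and use the one-sided first-order quotients at $n=0,N$. Then

$$\langle\partial_\tau V,W\rangle+\langle V,\partial_\tau W\rangle=(V^N,W^N)-(V^0,W^0). \tag{2.1}$$

With $Y^0=y_0$, $P^N=0$ and $\chi$ evaluated at the nodes, consider

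$$\partial_\tau Y^n+AY^n+\chi P^n/\gamma=f^n,\qquad \partial_\tau P^n-AP^n+Y^n=g^n. \tag{2.2}$$

**Scheme (A)**, that of [1], imposes the first equation for $1\le n\le N$ and the second for $0\le n<N$. **Scheme (B)** exchanges these ranges. Each equation of (B) is the classical explicit leapfrog method with a forward Euler start.

**Theorem 2.1.** *Consider either (B) with $\omega=\Omega$ and arbitrary $h,\tau$, or (A) with arbitrary $\omega$ and sufficiently small $h,\tau$ in any ratio. The scheme is uniquely solvable, and for $y_0=0$,*

$$\|Y\|+\|P\|\le C\big(\|(f^n)\|+\|(g^n)\|\big). \tag{2.3}$$

*If $y,p\in C^4(\overline Q)$ satisfy (1.3) pointwise and the data are sampled at the nodes, the nodal errors are $O(\tau^2+h^2)$ in $L^2(Q)$.*

*Proof.* For (B), pair the two equations with $P$ and $Y$, respectively. The omitted equations do not matter because $P^N=Y^0=0$. By (2.1),

$$\|Y\|^2+\|P\|^2/\gamma=\langle f,P\rangle+\langle g,Y\rangle,$$

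which gives (2.3).

For (A), suppose that $\|Y\|+\|P\|=1$ while the data and $h,\tau$ tend to zero. As in [1], pairing the equations with $AY$ and $-AP$ bounds $\|AY\|+\|AP\|$. It therefore also bounds the time quotients occurring in the scheme.

Interpolate the even and odd levels separately, linearly in time and by constants over a missing end step. By the Kolmogorov–Riesz theorem, a subsequence of these interpolants converges strongly in $L^2(Q)$, and weakly in $H^1(0,T;L^2(\Omega))$, to limits $y_e,y_o,p_e,p_o$. They satisfy

$$\partial_ty_e-\Delta y_o+\chi p_o/\gamma=0,\qquad \partial_tp_e+\Delta p_o+y_o=0,$$

and the same equations with $e$ and $o$ exchanged.

The Euler equations give $\|Y^N-Y^{N-1}\|+\|P^1-P^0\|\le C\sqrt\tau$, so $y_e(T)=y_o(T)$ and $p_e(0)=p_o(0)$. After the substitution $t\mapsto T-t$, the pair $(y_e-y_o,p_e-p_o)$ solves (1.3) with zero data, and hence vanishes. Then $(y_e,p_e)$ also solves (1.3) with zero data. All four limits are zero, contradicting the normalization. This proves (2.3), and solvability follows.

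For the error estimate, let $\epsilon_n=1$ for odd $n$ and $\epsilon_n=0$ for even $n$. Let $t_*\in\{0,T\}$ be the time at which the state equation uses a one-sided quotient. Put

$$\tilde y^n=y(t_n)\pm\tfrac12\tau^2\epsilon_n\partial_t^2y(t_*),\qquad \tilde p^n=p(t_n)\pm\tfrac12\tau^2\epsilon_{N-n}\partial_t^2p(T-t_*),$$

with signs chosen to cancel the $O(\tau)$ errors of the one-sided quotients. The corrections preserve the initial and terminal values and have zero central differences. Their discrete Laplacians are $O(\tau^2)$. Thus $(\tilde y,\tilde p)$ satisfies every equation up to $O(\tau^2+h^2)$, and (2.3) applies to $(Y-\tilde y,P-\tilde p)$. □

**Remark 2.1.** Let $f=0$ and $y_0=0$, and let $g^n$ be the cell averages of $g\in L^2(Q)$. Approximating $(y,p)$ by finite sine sums with smooth coefficients and using (2.3) shows that (A) converges for every $\omega$ and every mesh ratio.

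## 3. General multistep formulas and the convergence threshold

From now on $f=0$ and $y_0=0$, and $Su$ denotes the solution of (1.2). Let

$$a(z)=\sum_{l=0}^ka_lz^l,\qquad b(z)=\sum_{l=0}^kb_lz^l$$

be real polynomials with $a_0\ne0$. We assume only consistency: $a(1)=0$ and $-a'(1)=b(1)=1$. With $z$ acting as a delay by one time step, the discrete state equation is

$$a(z)Y^n+\tau b(z)AY^n=\tau b(z)U^n\quad(0\le n\le N),\qquad Y^n=U^n=0\quad(n<0), \tag{3.1}$$

where $U^n$ vanishes at nodes outside $\omega$. A common factor of $a$ and $b$ can be cancelled in (3.1), so we take them coprime.

Write $b=z^s\tilde b$ with $\tilde b(0)\neq0$. The formula is *implicit* if $s=0$ and *explicit* if $s\ge1$.

Let $G_{h\tau}$ be the space of pairs $(Y,U)$ satisfying (3.1), and let $G$ be the space of pairs $(Su,u)$. Give $L^2(Q)^2$ the norm $(\|y\|^2+\gamma\|u\|^2)^{1/2}$. The discrete and continuous minimizers of $J$ are the orthogonal projections of $(g,0)$ onto $G_{h\tau}$ and $G$. We say that the discretization *converges* if the former tend strongly to the latter for every $g\in L^2(Q)$.

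A *slab* is a set $I\times(0,1)^{d-1}$, up to a permutation of the coordinates, where $I$ is an open interval.

**Theorem 3.1.** *The discretization converges in each of the following cases:*

*(a) $\omega=\Omega$;*

*(b) every component of $\omega$ contains a slab, and $s\tau/h\to0$;*

*(c) $\omega$ is arbitrary, $s=0$, and $h^2/\tau\to0$.*

*Conversely, if $\Omega\setminus\omega$ has an interior point and $s\tau/h\not\to0$, convergence fails for every $g$ outside a proper closed subspace of $L^2(Q)$.*

The slab condition always holds for $d=1$. It also holds whenever $\Omega\setminus\omega$ is a compact convex subset of $\Omega$.

Call a control $u$ *recoverable* if $\operatorname{dist}((Su,u),G_{h\tau})\to0$. The recoverable controls form a closed subspace $\mathcal R$.

**Lemma 3.2.** *(i) Every weak subsequential limit of pairs in $G_{h\tau}$ belongs to $G$.*

*(ii) Suppose that a closed subspace $G'\subset G$ contains all these weak limits and that all its controls are recoverable. Then the discrete minimizers converge strongly to the minimizer of $J$ over $G'$.*

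*(iii) Let $v\in C^\infty(\overline\Omega\times\mathbb R)$ vanish on $\partial\Omega$, for $t\le0$, and within a fixed distance of $\Omega\setminus\omega$. Then $(\partial_t-\Delta)v\in\mathcal R$.*

*Proof.* (i) Test (3.1) with $e_j\psi(t_n)$, where $\psi\in C_c^\infty(-\infty,T)$, and move the delays onto $\psi$. The level $n=0$ contributes $O(\sqrt\tau)$. By consistency, a weak limit $(y,u)$ satisfies

$$\int_0^T(y,e_j)(-\psi'+\pi^2|j|^2\psi)\,dt=\int_0^T(u,e_j)\psi\,dt.$$

Hence $y=Su$. Also $u=0$ outside $\omega$, since $|\partial\omega|=0$.

(ii) Put $w=(g,0)$ and let $w_h$ be its projection onto $G_{h\tau}$. Any weak limit $w'$ lies in $G'$. Testing $w-w_h$ against strongly convergent elements of $G_{h\tau}$ gives $w-w'\perp G'$. Finally, $\|w_h\|^2=\langle w,w_h\rangle\to\|w'\|^2$ in the weighted inner product.

(iii) Sample $Y=b(z)v$ and $U=(a(z)/\tau+b(z)A)v$ at the nodes. On fine meshes this pair lies in $G_{h\tau}$, and it converges by consistency. □

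For $t_0\ge0$, let $\mathcal G(t_0)$ be the real functions in $C_c^\infty(t_0,\infty)$ of Gevrey order $3/2$. Equivalently, they satisfy $|\hat\varphi(\xi)|\le Ce^{-c|\xi|^{2/3}}$. This class is an algebra, contains cutoff functions, and is dense in $L^2(t_0,\infty)$ [18].

If $\Gamma$ is a real polynomial with negative zeros and $\psi\in\mathcal G(t_0)$, then

$$\Gamma(\partial_t)\varphi=\psi\ \text{ for }t\le T+1\quad\text{for some }\varphi\in\mathcal G(t_0). \tag{3.2}$$

Indeed, convolve $\psi$ with the causal fundamental solution of $\Gamma(\partial_t)$, and cut off after $T+1$.

The next lemma replaces stability. Let $S_h$ be the solution operator of $y'+Ay=u$, $y(0)=0$.

**Lemma 3.3.** *For each mesh, let $\mathcal U(\sigma)$ be a polynomial whose coefficients are real grid functions supported in $\omega$, and put $\mathcal Y(\sigma)=(\sigma+A)^{-1}\mathcal U(\sigma)$. Assume that, with $C_0$ independent of the mesh:*

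1. *$\|\mathcal U(\sigma)\|\le C_0e^{C_0\sqrt{|\sigma|}}$ for all $\sigma\in\mathbb C$;*
2. *$\mathcal Y$ is holomorphic and obeys the same bound for $|\sigma|\le\Lambda$, where $\tau\Lambda\to\infty$;*
3. *if $s\ge1$, then $\mathcal Y$ is a polynomial and $\limsup s\tau\deg\mathcal U\le t_0$.*

*Let $\varphi\in\mathcal G(t_0)$ and $u_h=\mathcal U(\partial_t)\varphi$. Then $\operatorname{dist}((S_hu_h,u_h),G_{h\tau})\to0$. Consequently, for every control $u$,*

$$\limsup\operatorname{dist}((Su,u),G_{h\tau})\le C\limsup\|u_h-u\|, \tag{3.3}$$

*where $C$ depends only on $\gamma$.*

*Proof.* Decrease $\Lambda$ so that $\Theta=\tau\Lambda\le N$ while still $\Theta\to\infty$. Put $L=\lceil N/\sqrt{\log\Theta}\rceil$, so that $L\to\infty$ and $\tau L\to0$.

Since $\tilde b$ is real and $\tilde b(1)=1$, we have $|\tilde b(e^{i\vartheta})|^2\le1+C\vartheta^2$. Also $\cos^2(\vartheta/2)\le e^{-\vartheta^2/4}$ for $|\vartheta|\le\pi$. Hence, if $q$ is a sufficiently high fixed power of $(1+z)/2$, the polynomial $\beta=q\tilde b$ satisfies $\beta(1)=1$ and $|\beta|\le1$ in the closed unit disc.

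Let $zv(t)=v(t-\tau)$. A Laurent series with finitely many negative powers acts on functions that vanish for large negative $t$. Expand $D=a/(\tau b)$ in this way at $z=0$. For $X=\sum_lX_l\sigma^l$ equal to $\mathcal Y$ or $\mathcal U$, define

$$X^\sharp(t)=\sum_{l\ge0}X_l\,(\beta^LD^l\varphi)(t),\qquad t\le T.$$

Each term is obtained by applying a power series in $z$ to $\varphi(\cdot+sl\tau)$. By assumption 3, it vanishes for $t\le0$ on fine meshes.

*Terms with $l>L$.* On a fixed disc $|z|\le r<1$, the function $\beta^L(a/\tilde b)^l$ is holomorphic and bounded by $C_1^l$. Only its first $N+1$ Taylor coefficients are used for $t\le T$. Cauchy's estimates give

$$|\beta^LD^l\varphi(t)|\le C(N+1)r^{-N}(C_1/\tau)^l,\qquad \|X_l\|\le C_0e^{C_0\sqrt\Lambda}\Lambda^{-l}.$$

Since $\sqrt\Lambda\le CN$, these terms sum absolutely to at most $e^{CN}(C_1/\Theta)^L$, which tends to zero.

In particular, the series converge. The identity $(\sigma+A)\mathcal Y=\mathcal U$ gives, term by term,

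$$(a+\tau bA)\mathcal Y^\sharp=\tau b\,\mathcal U^\sharp.$$

Thus the samples of $(\mathcal Y^\sharp,\mathcal U^\sharp)$ at the times $t_n$ belong to $G_{h\tau}$.

*Terms with $l\le L$.* Here $\beta^LD^l=\beta^{L-l}\tilde D^l$, where $\tilde D=qa/(\tau z^s)$ is a Laurent polynomial. These terms therefore act on $\varphi$ as the Fourier multiplier

$$m(\xi)=\sum_{l\le L}X_l\,\beta^{L-l}\tilde D^l\Big|_{z=e^{-i\tau\xi}}.$$

We have $|\tilde D|\le C\min(|\xi|,1/\tau)$, so $2|\tilde D|\le\Lambda$ on fine meshes. Cauchy's estimate on the circle of radius $2|\tilde D|$ gives $\|m(\xi)\|\le Ce^{C\sqrt{|\xi|}}$. The same bound holds for $X(i\xi)$, because $\|(i\xi+A)^{-1}\|\le1/4$.

For fixed $\xi$ and $l$, we have $\tilde D\to i\xi$ and $\beta^{L-l}=(1+O(\tau))^{L-l}\to1$. Moreover, $\|X_l\|\le C_\xi(2|\xi|+2)^{-l}$ on fine meshes. Hence $\|m(\xi)-X(i\xi)\|\to0$. By dominated convergence,

$$\sup_{t\le T}\Big\|X^\sharp(t)-\frac1{2\pi}\int X(i\xi)\hat\varphi(\xi)e^{it\xi}\,d\xi\Big\|\to0.$$

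The integral equals $S_hu_h$ or $u_h$. Its time derivative is uniformly bounded, so sampling changes it by $O(\tau)$. This proves the first assertion.

Finally, $\|S_h\|\le1/4$, and $S_hv_h\to Sv$ whenever $v_h\to v$, as one checks on sine modes. This gives (3.3). □

We next describe a family of controls in a slab $I\times(0,1)^{d-1}$. Let $\theta\in C_c^\infty(I)$. Let $e$ be a sine eigenfunction in $x_2,\dots,x_d$, with continuous and discrete eigenvalues $\kappa$ and $\kappa_h$. For $d=1$, take $e=1$ and $\kappa=\kappa_h=0$. Put

$$\lambda_j=\kappa+\pi^2j^2,\qquad F(\sigma)=\prod_{j\ge1}(1+\sigma/\lambda_j),\qquad u=\theta(x_1)\,e\,F(\partial_t)\varphi. \tag{3.4}$$

Every subproduct of $F$, or of its discrete analogue, is bounded by

$$\prod_{j\ge1}\big(1+|\sigma|/(4j^2)\big)\le e^{\pi\sqrt{|\sigma|}/2}. \tag{3.5}$$

For $\varphi\in\mathcal G(t_0)$, the function $F(\partial_t)\varphi$ is thus a uniform limit of differential operators applied to $\varphi$. It belongs to $\mathcal G(t_0)$ and is supported in $\operatorname{supp}\varphi$.

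**Lemma 3.4.** *Let $0\le\delta<T$. Suppose that each component of $\omega$ contains a slab for which all controls (3.4) with $\varphi\in\mathcal G(\delta)$ are recoverable. Then $L^2(\omega\times(\delta,T))\subset\mathcal R$.*

*Proof.* Given $\psi\in\mathcal G(\delta)$, apply (3.2) to the first $n$ factors of $F$. For $t\le T$ we obtain $F(\partial_t)\varphi=\prod_{j>n}(1+\partial_t/\lambda_j)\psi$, which tends uniformly to $\psi$ as $n\to\infty$. Hence $\theta e\psi\in\mathcal R$. These functions span a dense subspace of the controls supported in the slab and in $t>\delta$.

Let $w\in L^2(\omega\times(\delta,T))$ be orthogonal to all recoverable controls in that space. Then $w$ vanishes in the slabs. By Lemma 3.2(iii), $\partial_tw+\Delta w=0$ in $\omega\times(\delta,T)$, so $w$ is smooth and analytic in $x$. Therefore $w=0$. □

*Proof of Theorem 3.1.* By Lemma 3.2, convergence follows once $\mathcal R$ contains a dense set of controls.

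*Case (a).* Apply Lemma 3.2(iii) to the states generated by $e_j\psi(t)$ with $\psi\in C_c^\infty(0,T)$.

*Case (b).* Take $\mathcal U=\theta eF_h$, where $F_h$ is the product in (3.4) over the $M-1$ discrete eigenvalues belonging to $e$. Each pole of $(\sigma+A)^{-1}\theta e$ is cancelled, so $\mathcal Y$ is a polynomial. By (3.5), Lemma 3.3 applies with $t_0=0$. Since $F_h\to F$ pointwise, dominated convergence shows that $u_h$ tends to the control (3.4). Now use Lemma 3.4 with $\delta=0$.

*Case (c).* Let $\Pi_n$ be the orthogonal projection onto the modes with $|j|_\infty\le n$. We first verify the spectral inequality

$$\|v\|\le e^{Cn}\|\chi v\|\qquad\text{for }v=\Pi_nv,\quad 1\le n\le c_0M, \tag{3.6}$$

with some $c_0>0$. Inside a fixed cube in $\omega$, choose a lattice of $(2n+1)^d$ nodes with spacing $\ell h$ comparable to $1/n$, leaving room for its $\ell^d$ disjoint translates. In each variable, $v$ is $e^{-i\pi nx}$ times a polynomial of degree at most $2n$ in $e^{i\pi x}$. The one-dimensional Lagrange basis functions are bounded by $(Cn)^{2n}/(l!(2n-l)!)\le e^{Cn}$. Hence $\max|v|^2\le e^{Cn}\sum|v|^2$, with the sum taken over any one translate. Averaging over the translates gives (3.6).

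By duality, each $v=\Pi_nv$ equals $\Pi_nw$ for some $w$ supported in $\omega$ with $\|w\|\le e^{Cn}\|v\|$.

Fix $\theta\in C_c^\infty(\omega)$, sampled at the nodes, and a power of two $n_0$. Let $n$ run through the powers of two with $n_0\le n\le c_0M/2$, and let $n_1$ be the largest. Recursively choose $w_n$, supported in $\omega$ and obeying the preceding norm bound, so that

$$\Pi_{2n}w_n=-(A/n^2)^{-n}(\Pi_{2n}-\Pi_n)\Big(\theta+\sum_{l<n}(A/l^2)^lw_l\Big), \tag{3.7}$$

where $l$ runs through the same powers of two.

On the range of $\Pi_{2n}-\Pi_n$ we have $A\ge n^2$. On the range of $\Pi_{2n}$, the operator $(A/l^2)^l$ has norm at most $(4d\pi^2n^2/l^2)^l\le e^{Cn}$. Thus

$$\|w_n\|\le e^{Cn}\Big(\|\theta\|+\sum_{l<n}\|w_l\|\Big).$$

Because the indices grow geometrically, $\|w_n\|\le e^{C'n}\|\theta\|$, with $C'$ independent of $n_0$ and $h$.

Set $W(\sigma)=\theta+\sum_n(-\sigma/n^2)^nw_n$. Summing over all integers $l\ge n_0$, we get

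$$\|W(\sigma)-\theta\|\le C\sum_{l\ge n_0}\big(e^{C'}|\sigma|/l^2\big)^l\le Ce^{C\sqrt{|\sigma|}}. \tag{3.8}$$

Since $\Pi_nw_n=0$, equation (3.7) shows that the $j$th coefficient of $W$ vanishes at $\sigma=-\lambda_{j,h}$ whenever $n_0<|j|_\infty\le2n_1$. Put

$$\Gamma_h(\sigma)=\prod_{|j|_\infty\le n_0}(\sigma+\lambda_{j,h}),\qquad \mathcal U=\Gamma_hW,\qquad \Lambda=n_1^2.$$

Then $\mathcal Y$ has no pole in $|\sigma|\le\Lambda+3$, and $\tau\Lambda\ge c\tau/h^2\to\infty$.

To bound $\mathcal Y(\sigma)$ for $|\sigma|\le\Lambda$, consider its coefficients $\mathcal Y_j=\mathcal U_j/(\sigma+\lambda_{j,h})$ in the eigenbasis. If $|\sigma+\lambda_{j,h}|\ge1$, then $|\mathcal Y_j(\sigma)|\le|\mathcal U_j(\sigma)|$. Otherwise $|\mathcal Y_j(\sigma)|^2$ is at most the mean of $|\mathcal U_j|^2$ over the circle of radius $2$ about $\sigma$. Summing over $j$ verifies the assumptions of Lemma 3.3.

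Let $\Gamma=\lim\Gamma_h$ and $\psi\in\mathcal G(0)$, and choose $\varphi$ by (3.2). Then $u_h-W(\partial_t)\psi\to0$ in $L^2(Q)$. By (3.8),

$$\limsup\|u_h-\theta\psi\|\le C\int\sum_{l\ge n_0}\big(e^{C'}|\xi|/l^2\big)^l\,|\hat\psi(\xi)|\,d\xi.$$

The right side tends to zero as $n_0\to\infty$. Hence $\theta\psi\in\mathcal R$ by (3.3), and these controls span a dense subspace.

*Necessity.* Let $s\ge1$, and let $\operatorname{dist}_1$ denote distance in the $\ell^1$ norm. At an uncontrolled node, (3.1) expresses $Y^n$ through earlier values at that node and values at its neighbors on levels at most $n-s$. By induction,

$$Y^n(x)=0\qquad\text{if }\ t_n<(s\tau/h)\operatorname{dist}_1(x,\omega). \tag{3.9}$$

Along a subsequence, all discrete states therefore vanish on a fixed nonempty open set $O\subset Q$. Convergence requires the optimal state to vanish on $O$, which confines $g$ to a closed subspace.

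This subspace is proper. Take

$$p=(T-t)\prod_i\sin\pi x_i,\qquad y=-S(\chi p)/\gamma,\qquad g=y+\partial_tp+\Delta p. \tag{3.10}$$

Then (1.3) holds, and $y<0$ in $Q$ because the heat kernel is positive. □

**Remark 3.1.** The leapfrog formula has $a=(1-z^2)/2$ and $b=z$. By (2.1), scheme (B) with cell-averaged $g$ is the optimality system of this discrete problem, except that its first step reads $Y^1=\tau U^0$ instead of $Y^1=2\tau U^0$. Rescaling $U^0$ does not affect weak limits or the estimates below, and all pairs that we construct have $U^0=0$. Thus Theorems 3.1, 4.1 and 4.2 apply to (B).

**Remark 3.2.** In the region (3.9) the control has no influence, so nonzero $f$ or $y_0$ would evolve there by the possibly unstable recursion. General data reduce to our setting by subtracting the uncontrolled solution of (1.2) from the state and the target.

## 4. Dead time and lower error bounds

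### 4.1. The limit beyond the threshold

Let $K\subset\Omega$ be compact and convex. Assume that, for some $x^0$ and $R>0$,

$$\{|x-x^0|_1\le R\}\subset K\subset\{|x_1-x_1^0|\le R\}. \tag{4.1}$$

This includes balls of radius $R$ and, after relabeling the axes, coordinate boxes with shortest side $2R$.

**Theorem 4.1.** *Let $\omega=\Omega\setminus K$ with $K$ as above, let $s\tau/h\to\nu\in[0,\infty]$, and put $\delta=\min(T,\nu R)$. For every $g\in L^2(Q)$, the discrete minimizers converge strongly to the minimizer of $J$ over*

$$G^\delta=\{(y,u)\in G:\ y=0\text{ on }K\times(0,\delta)\}.$$

*Proof.* By (3.9) and (4.1), a weak limit $y$ vanishes near $(x^0,t)$ for each $0<t<\delta$. It solves the homogeneous heat equation in the interior of $K$, so it is analytic in $x$ there. Hence all weak limits lie in $G^\delta$. By Lemma 3.2(ii), it remains to recover the controls of $G^\delta$.

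*Step 1: controls supported in $t>\delta$.* Assume $\delta<T$. Each component of $\omega$ contains a slab normal to the first axis whose interval $I$ has positive distance from $[x_1^0-R,x_1^0+R]$. By Lemma 3.4, it suffices to recover (3.4) for these slabs and $\varphi\in\mathcal G(\delta)$.

Choose $\varepsilon>0$ so that $\{|x_1-x_1^0|\le R+2\varepsilon\}$ lies in $(0,1)\setminus I$ and $\varphi\in\mathcal G(t_0)$, where $t_0=\nu(R+2\varepsilon)$. If $\theta_j$ are the sine coefficients of $\theta$, the state is $e\eta$, where

$$\eta(x_1,t)=\sum_j\frac{\theta_j}{\lambda_j}\sin(\pi jx_1)\prod_{l\ne j}\Big(1+\frac{\partial_t}{\lambda_l}\Big)\varphi(t).$$

By (3.5) and the rapid decay of $\theta_j$, the function $\eta$ is smooth. Its Cauchy data $\varphi_0=\eta(x_1^0,\cdot)$ and $\varphi_1=\partial_1\eta(x_1^0,\cdot)$ belong to $\mathcal G(t_0)$.

Take a smooth cutoff $\zeta(x_1)$ equal to one for $|x_1-x_1^0|\le R+\varepsilon/2$ and supported in $|x_1-x_1^0|<R+\varepsilon$. Lemma 3.2(iii) applies to $(1-\zeta)e\eta$. The remaining control is

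$$-e(\zeta''\eta+2\zeta'\partial_1\eta). \tag{4.2}$$

Number the nodes on the first axis so that $i=0$ is nearest to $x_1^0$. Let $Z^{(0)}$ and $Z^{(1)}$ solve

$$Z_{i+1}-2Z_i+Z_{i-1}=h^2(\sigma+\kappa_h)Z_i,$$

with $(Z_0,Z_1)=(1,1)$ and $(0,h)$, respectively. Each $Z_i$ is a polynomial in $\sigma$ of degree at most $|i|$.

Put $V_i=(Z_{i+1}-Z_i)/h$ and $\rho=(|\sigma|+\kappa+1)^{1/2}$. The quantity $\rho|Z_i|+|V_i|$ grows by at most $(1+h\rho)^2$ per step in either direction. Thus $|Z_i|+|V_i|\le Ce^{C\sqrt{|\sigma|}}$. For fixed $\sigma$, this bound and consistency give uniform convergence of $Z$ and $V$ to the fundamental solutions of $Z''=(\sigma+\kappa)Z$ at $x_1^0$ and their derivatives.

For either solution, set $\mathcal Y=\zeta eZ$ and $\mathcal U=(\sigma+A)\mathcal Y$. At node $i$,

$$\mathcal U=-e\left[\frac{\zeta_{i+1}-2\zeta_i+\zeta_{i-1}}{h^2}Z_{i+1}+\frac{\zeta_i-\zeta_{i-1}}h(V_i+V_{i-1})\right].$$

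On fine meshes this polynomial is supported in $\omega$ and has degree at most $(R+2\varepsilon)/h$. Lemma 3.3 therefore applies. By dominated convergence, $\mathcal U^{(0)}(\partial_t)\varphi_0$ and $\mathcal U^{(1)}(\partial_t)\varphi_1$ converge, and their limits are recoverable. Since $\partial_1^2\hat\eta=(i\xi+\kappa)\hat\eta$ for $|x_1-x_1^0|\le R+2\varepsilon$, these limits add up to (4.2).

*Step 2: general elements of $G^\delta$.* The state $y$ belongs to $H^1(0,T;L^2)\cap L^2(0,T;H^2\cap H_0^1)$. Extend it by zero for $t<0$ and put $y_\varepsilon(t)=y(t-\varepsilon)$. By continuity of translations, it suffices to recover the control of $y_\varepsilon$.

Choose a smooth $\alpha(t)$ equal to one for $t\le\delta$ and zero for $t\ge\delta+\varepsilon/2$. Then $v=\alpha y_\varepsilon$ has compact support in $t>0$ and vanishes on $K$ at all times. The control of $y_\varepsilon-v$ is covered by Step 1, or is zero if $\delta=T$.

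Let $\psi\in C_c^\infty(\Omega)$ equal one near $K$. Dilate $\psi v$ slightly about $x^0$ and mollify it. Since $K$ is convex and $x^0$ is an interior point, the result vanishes near $K$. Approximate $(1-\psi)v$ by $1-\psi$ times finite sine sums with smooth coefficients supported in $t>0$. Both approximations converge in $H^1(L^2)\cap L^2(H^2)$ and satisfy the hypotheses of Lemma 3.2(iii). Hence $(\partial_t-\Delta)v\in\mathcal R$. □

### 4.2. Lower bounds on the error

An implicit formula has no finite domain of dependence. Its unstable modes nevertheless impose an approximate dead time, which limits the rate of convergence.

**Theorem 4.2.** *Let $d=1$ and $\omega=(0,1)\setminus K$, where $K=[x_-,x_+]$ and $0<x_-<x_+<1$. Assume that $\tau=O(h)$ and that the exact adjoint state satisfies $p(x_-,0)\ne0$. On all sufficiently fine meshes, the discrete and continuous minimizers satisfy*

$$E:=\|Y-y\|+\|U-u\|\ge c\,\delta_*^{3/4}$$

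*in each of the following cases:*

*(i) $\delta_*=\sqrt\tau$, if $a+\mu_0b$ has a zero in $|z|<1$ for some $\mu_0>0$, and $\tau\ge\mu_0h^2$;*

*(ii) $\delta_*=\min(\tau/h,1/\log N)$, if $b$ has a zero in $|z|<1$, and $\tau/h^2\to\infty$;*

*(iii) $\delta_*=\tau/h$, if the formula is explicit, and $\tau/h^2\to\infty$.*

Here $p\in C([0,T];H_0^1)\subset C(\overline Q)$. By (3.10), the condition on $p$ excludes only a closed hyperplane of targets.

*Proof.* In all cases $\sqrt\tau\le\delta_*\le C$, $h^2\le C\tau$ and $1/h\le CN$. Since $\|Y\|\le\|g\|$, all nodal values of $Y$ are bounded by $N^C$. Put $m=\lfloor\varepsilon\delta_*/\tau\rfloor$ for a small fixed $\varepsilon>0$.

*Step 1: unstable roots.* Given a node $x\in K$, choose a node $x'\in K$ with $|x-x'|=M'h\ge|K|/3$. The Dirichlet eigenvalues of $\tau A$ between these nodes are

$$\mu_j=\frac{4\tau}{h^2}\sin^2\frac{\pi j}{2M'}.$$

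For $j\le M'/2$, consecutive values of $\sqrt{\mu_j}$ differ by an amount comparable to $\sqrt\tau$, and distinct $\mu_j$ differ by at least $c\tau$.

There is a fixed $r\in(0,1)$ such that we can select $m$ indices of each parity for which $a+\mu_jb$ has a zero $z_j$ with $|z_j|\le r$. This follows from Rouché's theorem. In case (i), take $\mu_j$ in a short fixed interval ending at $\mu_0$. In cases (ii) and (iii), take $M'/4\le j\le M'/2$, so that $\mu_j\to\infty$.

Since $a$ and $b$ are coprime, $|b(z_j)|\ge c/(1+\mu_j)\ge N^{-C}$. Evaluating $a+\mu_ib$ at $z_i$ and $z_j$ gives

$$|\mu_i-\mu_j|\,|b(z_j)|\le C(1+\mu_i)|z_i-z_j|.$$

Hence the selected roots are at least $N^{-C}$ apart.

With $\varrho=\max|z_j|$, we can also arrange that

$$m\log N\le C\varepsilon N\log(1/\varrho). \tag{4.3}$$

This is immediate if $\delta_*\le1/\log N$. Otherwise we are in case (iii) with $h<\tau\log N$, so $\mu_j\ge\sqrt N$. As $b(0)=0$, Rouché's theorem lets us choose $|z_j|\le C\mu_j^{-1/k}$. Then (4.3) follows from $m\le C\varepsilon N$.

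*Step 2: the discrete state is initially negligible in $K$.* Define

$$v_\pm(z)=\sum_{n=0}^N\big(Y^n(x)\pm Y^n(x')\big)z^n.$$

Let $V_j(z)$ be the generating polynomial of the sums $\sum_{i=1}^{M'-1}Y_i^n\sin(\pi ji/M')$, where $i$ numbers the nodes from $x$ to $x'$. No control acts on these nodes. Summation by parts in (3.1) gives

$$(a+\mu_jb)V_j-\frac\tau{h^2}\sin\frac{\pi j}{M'}\;b\,v_\pm=z^{N+1}R_j,$$

with the plus sign for odd $j$. The polynomial $R_j$ has degree less than $k$ and coefficients bounded by $N^C$. Consequently $|v_\pm(z_j)|\le N^C\varrho^N$ at the $m$ roots of the corresponding parity.

Fix a sign, and let $H$ be the Lagrange interpolant of $v_\pm$ at these roots. By their separation and (4.3), for small $\varepsilon$,

$$\max_{|z|\le1}|H|\le mN^C\varrho^N(2N^C)^m\le N^Cr^{N/2}.$$

The difference $v_\pm-H$ is divisible by the Blaschke product $\prod_j(z-z_j)/(1-\bar z_jz)$. This product has modulus one on the unit circle, and modulus at most $(2r/(1+r^2))^m$ on $|z|=r$. The maximum principle and Cauchy's estimate bound the $n$th coefficient of $v_\pm$ by

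$$N^Cr^{N/2}+N^C\Big(\frac{2r}{1+r^2}\Big)^mr^{-n}.$$

Adding the estimates for the two signs and using $c\sqrt N\le m\le CN$, we find a constant $c_1>0$ such that

$$|Y^n(x)|\le N^Ce^{-c\sqrt N}\qquad\text{for all nodes }x\in K\text{ and }n\le c_1m. \tag{4.4}$$

*Step 3: a test function.* Put $\delta=\varepsilon'\delta_*$. We take $\varepsilon'>0$ fixed and small enough that $\delta\le c_1\tau m$ and that $\delta$ is as small as needed below. Choose a nonzero $\Phi\ge0$ in $C_c^\infty((1,2)\times(1/2,1))$. Let $\Psi$ solve

$$-\partial_t\Psi-\partial_x^2\Psi=\delta^{-1}\Phi\Big(\frac{x-x_-}{\sqrt\delta},\frac t\delta\Big),$$

with $\Psi=0$ at $x=0,1$ and for $t\ge\delta$. The source lies in $K\times(0,\delta)$. The method of images gives, for $t\ge0$,

$$|\partial_t^i\partial_x^j\Psi|\le C_{ij}\,\delta^{-i-j/2}e^{-|x-x_-|/\sqrt\delta}. \tag{4.5}$$

Moreover, $\Psi\ge0$, and $\Psi\ge c$ on $(x_--\sqrt\delta,x_-)\times(0,\delta/4)$. Since $u=-\chi p/\gamma$ and $p$ is continuous with $p(x_-,0)\ne0$,

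$$|\langle u,\Psi\rangle|\ge c\,\delta^{3/2}. \tag{4.6}$$

Testing (3.1) with the nodal values of $\Psi$ yields

$$\tau\sum_n\Big(U^n,\sum_lb_l\Psi(t_{n+l})\Big)=\tau\sum_n\Big(Y^n,\sum_l\big(a_l/\tau+b_lA\big)\Psi(t_{n+l})\Big).$$

By (4.5), the left side equals $\langle u,\Psi\rangle+O(\delta^{3/4}E)+o(\delta^{3/2})$. Here we used that $u$ is bounded, $\tau/\delta\to0$ and $h/\sqrt\delta\to0$.

On the right side, the second factor is the sampled source of $\Psi$ plus a consistency error. By (4.4), the source contributes $o(\delta^{3/2})$. The consistency error is supported in $t\le\delta+\tau$, and by (4.5) its norm is at most $C\tau\delta^{-5/4}$. Since $|y|\le Ct$, the norm of $Y$ on that time interval is at most $E+C\delta^{3/2}$.

Finally $\delta\ge\varepsilon'\sqrt\tau$, so $\tau\delta^{-5/4}$ tends to zero and is at most $C\delta^{3/4}$. The right side is therefore $O(\delta^{3/4}E)+o(\delta^{3/2})$. Comparison with (4.6) gives $E\ge c\delta^{3/4}$. □

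**Remark 4.1.** The exponent $3/4$ in (iii) is optimal. The constant in that bound is uniform for $\tau/h\le1$. If $s\tau/h\to\nu$ with $\nu>0$ small, Theorem 4.1 shows that the limiting error is comparable to $\operatorname{dist}((y,u),G^\delta)$, where $\delta=\nu|K|/2$.

To bound this distance, let $\zeta$ be a smooth cutoff on the scale $\sqrt\delta$ that vanishes on $K$ and equals one at distance at least $\sqrt\delta$ from $K$. Use the state $\zeta y$ for $t<\delta$, and the control $u$ afterwards. Since $|y|\le Ct$ and $|\partial_xy|\le C\sqrt t$, this changes the control by $O(1)$ on a set of measure $O(\delta^{3/2})$. The limiting error is thus of exact order $\nu^{3/4}$.

### 4.3. Examples

**Example 1 (the two leapfrog closures).** Take $d=2$, $T=2$ and $M=N$, as in Example 2 of [1], so that $\tau=2h$. Keep $f=0$ and $y_0=0$, and remove the control from the central closed disc of radius $1/4$. Scheme (A) converges to the optimal solution. Scheme (B) differs from it at only two time levels and also converges strongly. Its limit, however, is optimal among the states that vanish in the disc until $t=1/2$.

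**Example 2 (Adams–Moulton).** The third-order formula has $a=1-z$ and $b=(5+8z-z^2)/12$. The polynomial $b$ vanishes at $4-\sqrt{21}\in(-1,0)$. In the setting of Theorem 4.2 with $\tau=h$, the method converges, but $E\ge c(\log N)^{-3/4}$. It has no positive order of convergence.

**Example 3 (BDF7).** Here $b=1$, and $a$ has zeros in the open unit disc, so the formula is not zero-stable. In the same setting it nevertheless converges, with $E\ge c\tau^{3/8}$.

## 5. Conclusions

Solving all time levels together removes much of the need for stability in the tracking problem with zero initial state and source. Under the slab condition, only the domain-of-dependence condition remains. An uncontrolled region does limit what can be achieved. Explicit formulas then fail unless $\tau=o(h)$, and in one dimension unstable formulas lose most or all of their order. The terminal closure of [1] is therefore dispensable for $L^2$ accuracy when the control acts everywhere, but it cannot be replaced by the classical start for localized control.

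Two questions remain open. We do not know whether $\tau=o(h)$ suffices for explicit formulas when $d\ge2$ and $\omega$ contains no slab. We also have no upper bounds matching cases (i) and (ii) of Theorem 4.2.
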